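\documentclass[11pt]{article}
\usepackage{times}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{amssymb, amsmath}
\usepackage[text={6.5in,9.0in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\sq}{\hbox{\rlap{$\sqcap$}$\sqcup$}}
\newcommand{\qed}{\hspace*{\fill}\sq}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\qed\par\vskip 4mm\par}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Tight Makespan Bounds for Transaction Windows,\\ Offline and Online}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \thispagestyle{empty}

\begin{abstract}
An $M\times N$ execution window has $M$ threads, each with a fixed sequence of $N$ unit-time transactions. We determine the worst-case makespan when every transaction conflicts with at most $C$ others and the conflict graph is otherwise arbitrary.
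Offline, every window has a greedy schedule of length at most $N+\max\{16C,\,6\sqrt{CN}\}$, and some windows need $N+\Omega(C+\sqrt{CN})$ steps.
Online, the contention manager learns the data set of a transaction only when the transaction is issued. The best worst-case expected makespan is then $\Theta(\min\{CN,\ C+N+\sqrt{CN\log M}\})$.
An online manager can also commit the $j$-th transaction of each thread in expected time $O(C+j)$.
The lower bounds hold for all $2\le C\le (M-1)N$.
Our bounds count execution steps only: the managers are centralized, and we do not show that they run in polynomial time.
\end{abstract}

\centerline{{\bf Keywords}: transactional memory, contention managers, execution window, online scheduling.}

\section{Introduction}

When two concurrent transactions conflict, a transactional memory system asks its contention manager which of them may commit. A thread issues its transactions one after another, so each such decision shifts all later transactions of the losing thread and changes which conflicts arise next.

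Sharma, Estrade and Busch \cite{SEB} captured this effect in the {\em execution window} model. A window has $M$ threads with $N$ unit-time transactions each, and its conflict graph has maximum degree at most $C$. Any greedy manager finishes in $O(CN)$ steps. Using random initial delays, they obtained makespan $O(C+N\log(MN))$ when the manager can inspect the conflict graph of the pending transactions, and $O(C\log(MN)+N\log^2(MN))$ when it only detects conflicts as they occur. The evident worst-case lower bound is $\Omega(C+N)$.

This leaves two questions. Does every window have a schedule of length $O(C+N)$? And what is lost by a manager that cannot see the transactions a thread has yet to issue? The difficulty in both is that one transaction may conflict with many transactions of the same thread. Threads can then obstruct each other for stretches of any length, so the concentration bounds behind random delays break down. We answer both questions.

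\paragraph{Contributions:}
All results concern unit-time transactions whose data sets are fixed in advance. The lower bounds hold for $2\le C\le (M-1)N$.
\begin{itemize}
\item Algorithm {\sf Offline-Hold}, which knows the whole window, produces a greedy schedule of length at most $N+\max\{16C,6\sqrt{CN}\}$ (Theorem \ref{thm:offline}). This is $O(C+N)$ for any number of threads. The excess over $N$ is optimal up to a constant factor (Theorem \ref{thm:offline-lower}).

\item Algorithm {\sf Online-Hold} knows only the data sets of the transactions issued so far. Its expected makespan is
\[
O\left(\min\left\{CN,\ C+N+\sqrt{CN\log M}\right\}\right)
\]
(Theorem \ref{thm:online}). Up to a constant factor, no randomized online manager does better, even if each transaction accesses a single object (Theorem \ref{thm:online-lower}).

\item With another parameter setting, {\sf Online-Hold} commits the $j$-th transaction of each thread in expected time $O(C+j)$ (Corollary \ref{cor:response}). Algorithm {\sf Adaptive-Hold} attains the online makespan bound with probability at least $1-1/M$ without knowing $C$ (Theorem \ref{thm:adaptive}).
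\end{itemize}
These results concern the number of execution steps. Our managers are centralized and, unlike those of \cite{SEB}, are not known to be computationally efficient. The online manager also uses more information than either manager of \cite{SEB}, since it remembers the data sets of committed transactions.

Both algorithms run the same procedure. Colliding threads are put in a {\em batch}, which commits their transactions one at a time. A batch can itself collide and become a member of a larger batch. Apart from the initial delays, the only decision is whether a batch that has finished its work releases its members or keeps holding them. Offline, we attach tensors to the states of the procedure. Each batch contributes two local linear conditions, and a dimension count shows that some run ends with no batch. Online, we choose the releases so that the procedure acts injectively on a family of states that is closed under taking subsets. A given batch of $k$ threads is then no more likely than a given choice of $k$ initial delays.

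\paragraph{Outline of Paper:}
Section \ref{section:related} reviews related work and Section \ref{section:model} fixes the model. Sections \ref{section:offline}, \ref{section:online} and \ref{section:adaptive} present and analyze the offline, online and adaptive algorithms. Section \ref{section:lower} proves the lower bounds, and Section \ref{section:conclusion} lists open problems.

\section{Related Work}
\label{section:related}

The formal study of contention managers began with the one-shot problem, in which each thread has a single transaction. For $s$ shared objects, Guerraoui {\it et al.}~\cite{GHP} proved a competitive ratio of $O(s^2)$, and Attiya {\it et al.}~\cite{AEST} improved it to $O(s)$. Schneider and Wattenhofer \cite{SW} gave bounds in terms of the degree of the conflict graph. Windows were introduced in \cite{SEB} and studied further in \cite{SB}.

The closest results outside transactional memory are in packet routing and shop scheduling. Leighton, Maggs and Rao \cite{LMR} route packets in time linear in congestion plus dilation, provided that no packet uses an edge twice. In our terms, their conflict graph is a disjoint union of cliques, each containing at most one transaction of any thread. Dropping the last condition gives the preemptive job shop. For it, Bansal, Kimbrel and Sviridenko \cite{BKS} obtained ratio $O(\log m/\log\log m)$ on $m$ machines. If each job has at most one operation per machine, Feige and Scheideler \cite{FS} obtained preemptive schedules of length $O(L\log\log L)$, where $L$ is the larger of the machine load and the job length. Without preemption no linear bound is possible \cite{FS}, and the approximation threshold for flow shops is $\Theta(\log m)$ unless $\mathrm{P}=\mathrm{NP}$ \cite{MHCLZ}. We know of no earlier published $O(C+N)$ bound for arbitrary windows.

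Several tools come from elsewhere. Lemma \ref{lem:dimension} is a case of the local lemma for subspaces of Ambainis, Kempe and Sattath \cite{AKS}; we prove it by an induction in the style of Rosenfeld \cite{Ros}. The online release rule is a compression in the sense of extremal set theory \cite{Fra}. Our use of it was prompted by the rearrangement step in the proofs of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL} and Karingula and Lovett \cite{KL}. The idea of giving congested states extra room, so that waiting does not concentrate probability, comes from product-form queueing networks \cite{Kel}. All proofs below are self-contained.

\section{Execution Window Model}
\label{section:model}

We follow \cite{SEB}. Thread $i\in\{1,\dots,M\}$ executes the transactions $T_{i1},\dots,T_{iN}$ in order. Each transaction has a fixed {\em data set}, which lists the objects it reads and those it writes. Transactions of different threads {\em conflict} if one writes an object that the other accesses. The integer $C\ge1$ is an upper bound on the degree of the resulting conflict graph. Every graph whose edges join different threads can arise, by using one object per edge.

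Transaction $T_{i1}$ is {\em issued} at time $0$, and $T_{ij}$ is issued when $T_{i(j-1)}$ commits. An issued transaction is {\em pending} until it commits. In each time step the manager commits a conflict-free set of pending transactions. The {\em makespan} is the time of the last commit.

A schedule is {\em greedy} if the set committed in each step is a maximal conflict-free set of pending transactions. A greedy schedule has makespan at most $(C+1)N$, because a transaction waits only in steps in which one of its neighbors commits. Our algorithms name a conflict-free set in each step. We always discard its members that have already committed and extend the rest to a maximal set. Thus all our schedules are greedy.

\begin{definition}[Offline and Online Managers]
An {\em offline} manager knows the whole window. An {\em online} manager knows $M$, $N$, $C$ and the data sets of the transactions issued so far. It may be randomized, and the window does not depend on its random choices.
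\end{definition}

Logarithms are to base $2$.

\section{Offline Algorithm}
\label{section:offline}

We first describe the procedure {\sf Hold} (Algorithm \ref{alg:hold}), which underlies all our algorithms. It has two positive integer parameters, the round length $B$ and the delay range $D$. The offline algorithm only needs $B=1$.

A {\em crowd} is a set of $B+1$ transactions of distinct threads, one of which conflicts with the other $B$. For $B=1$ a crowd is an edge of the conflict graph. A set of pending transactions that contains no crowd induces a graph of maximum degree less than $B$. It is therefore $B$-colorable and can be committed in $B$ steps.

\begin{definition}[Tokens and Batches]
A token $s$ has a set $\thr(s)$ of threads and at most one distinguished transaction, its {\em head}. Tokens are defined recursively.
\begin{itemize}
\item For each thread $i$ and integer $p$ there is a {\em free token} $(i,p)$ with thread set $\{i\}$. Its head is $T_{ip}$ if $1\le p\le N$; otherwise it has no head.
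\item A {\em batch} is a set $H=\{h_1,\dots,h_{B+1}\}$ of tokens that have pairwise disjoint thread sets and have heads forming a crowd. The members are numbered in the order of the threads of their heads. The set $\thr(H)$ is the union of their thread sets.
\item For each batch $H$ and each {\em stage} $k\in\{0,\dots,B+1\}$ there is a {\em batch token} $(H,k)$ with thread set $\thr(H)$. For $k\ge1$ its head is the head of $h_k$. The token $(H,0)$ has no head.
\end{itemize}
\end{definition}

The {\em size} of a token or batch is its number of threads, and we write $|s|=|\thr(s)|$. A token is a tree whose leaves are free tokens, one for each of its threads. If $(i,p)$ is a leaf, we call $p$ the {\em position} of thread $i$. All positions inside a batch lie in $\{1,\dots,N\}$, so there are finitely many batches. We list them in order of decreasing size, and break ties by a lexicographic order of their descriptions that does not depend on the window. A {\em configuration} is a set of tokens with pairwise disjoint thread sets.

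\begin{algorithm}[t]
{\small
\KwIn{An $M\times N$ window, parameters $B$ and $D$, and delays $R_1,\dots,R_M\in\{0,\dots,D-1\}$\;}
\BlankLine
$\sigma\gets\{(i,1-R_i):1\le i\le M\}$\;
\ForEach{round $t=1,\dots,N+D-1$}{
\textbf{Phase 1: Batching}\;
\ForEach{batch $H$, in order of decreasing size}{
\uIf{$H\subseteq\sigma$}{replace the members of $H$ by $(H,0)$ \quad ({\em capture})\;}
\ElseIf{$(H,B+1)\in\sigma$}{replace $(H,B+1)$ either by the members of $H$ ({\em release}) or by $(H,0)$ ({\em repeat})\;}
}
\textbf{Phase 2: Execution}\;
In $B$ steps, commit those heads of tokens in $\sigma$ that have not yet committed\;
\textbf{Phase 3: Advance}\;
Replace each $(i,p)\in\sigma$ by $(i,p+1)$ and each $(H,k)\in\sigma$ by $(H,k+1)$\;
}
\caption{{\sf Hold}}
\label{alg:hold}
}
\end{algorithm}

We call the iteration of Phase 1 that handles $H$ the {\em turn} of $H$. Phases 1 and 3 take no time steps, and Phase 3 does not alter tokens nested inside a batch. After Phase 1 no token of $\sigma$ is at stage $B+1$. Indeed, $(H,B+1)$ is removed at the turn of $H$, and it could return only through the release of a larger batch, whose turn is already over. So Phase 3 is well defined.

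The procedure leaves open the delays and the choices between release and repeat. Algorithm {\sf Offline-Hold} sets
\[
B=1,\qquad D=\left\lceil\max\{16C,\sqrt{32CN}\}\right\rceil,
\]
and searches the finitely many runs of {\sf Hold} for one that commits every transaction. We prove that such a run exists.

\subsection{Analysis of Offline Algorithm}

The first two lemmas hold for every $B$ and are used again in Section \ref{section:online}.

\begin{lemma}
\label{lem:valid}
In every run of {\sf Hold}, Phase 2 can be carried out. Whenever thread $i$ has position $p$ in $\sigma$, all its transactions $T_{ij}$ with $j<p$ have committed.
\end{lemma}

\begin{proof}
Call $(i,p)$ {\em sound} if all $T_{ij}$ with $j<p$ have committed. Call $(H,k)$ sound if all members of $H$ are sound and the heads of the members $h_l$ with $l<k$ have committed. A sound token stays sound, and its head is either committed or pending. The initial tokens are sound. Phase 1 keeps all tokens of $\sigma$ sound, and so does Phase 3 once Phase 2 has committed their heads. It remains to show that the set $X$ of uncommitted heads at the start of Phase 2 contains no crowd.

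Let $x\in X$ be the head of $s\in\sigma$. If $s$ entered $\sigma$ during Phase 1, it was released from some $(H,B+1)$. The heads of $h_1,\dots,h_B$ had committed, so $s=h_{B+1}$, and $x$ is also the head of $(H,B+1)$. Repeating this argument, we find a token $s(x)$ with head $x$ that was in $\sigma$ at the start of the round. This token was not captured in Phase 1. Otherwise the thread of $x$ would have stayed in a token of stage $0$, which has no head, until Phase 2.

Suppose that $X$ contains a crowd $Y$. The tokens $s(x)$, $x\in Y$, are distinct elements of one configuration, so they form a batch $H$. Not being captured, $s(x)$ can leave $\sigma$ only at the turn of its own batch, which is smaller than $H$ and comes later. Hence $H\subseteq\sigma$ at the turn of $H$. But then its members are captured, a contradiction.
\end{proof}

Let $\Delta$ be the largest number of crowds that contain one transaction. Let $\mathcal{B}$ be the set of batch tokens of stage at least $1$, and let $\mathcal{B}_i=\{s\in\mathcal{B}:i\in\thr(s)\}$.

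\begin{lemma}
\label{lem:count}
Let $z>0$ satisfy $\theta:=(B+1)\Delta(2z)^B\le 1/2$. Then $\sum_{s\in\mathcal{B}_i}z^{|s|}\le 2\theta zN$ for every thread $i$.
\end{lemma}

\begin{proof}
Give each token $s$ the weight $z^{|s|}$. We claim that the tokens with a given head $x$ have total weight at most $2z$, and prove this for tokens of size at most $n$ by induction on $n$. The free token contributes $z$. A batch token with head $x$ is determined by a crowd containing $x$ and, for each transaction of the crowd, a smaller token with that head. The total is thus at most $z+\Delta(2z)^{B+1}\le 2z$.

Now fix $p\in\{1,\dots,N\}$. Let $w_d$ be the total weight of the tokens that have a head and contain the leaf $(i,p)$ at depth $d$, so that $w_0=z$. For $d\ge1$, such a token is determined by its member containing that leaf, a crowd containing the head of this member, the other $B$ members, and one of $B+1$ stages. Hence $w_d\le\theta w_{d-1}$ and $\sum_{d\ge1}w_d\le2\theta z$. Summing over $p$ proves the lemma.
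\end{proof}

For each thread $i$ let $V_i=\mathbb{R}^D$, with standard basis $e_0,\dots,e_{D-1}$. For a set $S$ of threads let $V_S=\bigotimes_{i\in S}V_i$, with $V_\emptyset=\mathbb{R}$, and let $V$ be this space for the set of all threads. Tensor factors are always arranged in thread order. If each token $s$ is given a vector $v(s)\in V_{\thr(s)}$, then each configuration $\sigma$ gets the vector $v(\sigma)=\bigotimes_{s\in\sigma}v(s)$. A configuration is {\em reachable} at a given point of the procedure if it is the value of $\sigma$ at that point for some delays and some choices.

\begin{lemma}
\label{lem:span}
For $0\le t\le N+D-1$ there are vectors $v(s)\in V_{\thr(s)}$ such that:
\begin{itemize}
\item[(a)] the vectors of the configurations reachable after $t$ rounds span $V$;
\item[(b)] $v(i,p)=0$ whenever $p\le t+1-D$.
\end{itemize}
\end{lemma}

\begin{proof}
Initially let $v(i,1-r)=e_r$ for $0\le r<D$, and give all other tokens the zero vector. The initial configurations then give the standard basis of $V$. We update the vectors after each turn and each advance so that the reachable configurations continue to span.

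Consider the turn of a batch $H$, and put
\[
a=\bigotimes_{h\in H}v(h),\qquad b=v(H,B+1).
\]
Both lie in $V_{\thr(H)}$. We redefine $v(H,0)=a+\eta b$, with $\eta\ne0$ chosen below, and change no other vector. No configuration reachable just before the turn contains $(H,0)$. Let $\sigma$ be such a configuration, and let $E$ be the span of the vectors of the configurations reachable just after the turn. There are three cases.
\begin{itemize}
\item If the turn leaves $\sigma$ unchanged, then $v(\sigma)\in E$.
\item If $\sigma=\{(H,B+1)\}\cup\tau$, then both $H\cup\tau$ and $\{(H,0)\}\cup\tau$ are reachable after the turn. Their vectors differ by $\eta b\otimes v(\tau)=\eta v(\sigma)$. So $v(\sigma)\in E$.
\item If $\sigma=H\cup\tau$, then $\{(H,0)\}\cup\tau$ is reachable after the turn. So $v(\sigma)+\eta b\otimes v(\tau)\in E$.
\end{itemize}
Thus, for every $\eta\neq0$, the space $E$ contains a perturbation of the finite spanning family $(v(\sigma))_\sigma$, and the perturbation tends to zero with $\eta$. A small enough perturbation of a spanning family still spans. We fix $\eta\ne0$ so small that $E=V$.

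In Phase 3, give $(i,p+1)$ the former vector of $(i,p)$, and give $(H,k+1)$ the former vector of $(H,k)$. Every reachable configuration keeps its vector as it advances. This proves (a). Vectors of free tokens change only in Phase 3, which gives (b).
\end{proof}

The next lemma shows that configurations containing a batch token cannot span $V$ by themselves, whatever the vectors are.

\begin{lemma}
\label{lem:dimension}
Suppose that $\sum_{s\in\mathcal{B}_i}(2/D)^{|s|-1}\le D/2$ for every thread $i$. For any vectors $v(s)\in V_{\thr(s)}$, $s\in\mathcal{B}$, some nonzero $f\in V$ is orthogonal to $v(s)\otimes u$ for all $s\in\mathcal{B}$ and all tensors $u$ on the threads outside $\thr(s)$.
\end{lemma}

\begin{proof}
Let $U_S\subseteq V_S$ consist of the tensors orthogonal to $v(s)\otimes V_{S\setminus\thr(s)}$ for all $s\in\mathcal{B}$ with $\thr(s)\subseteq S$. Then $\dim U_\emptyset=1$. We prove by induction on $|S|$ that
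\begin{equation}
\label{eq:ratio}
\dim U_S\ \ge\ \frac D2\,\dim U_{S\setminus\{i\}}\qquad\mbox{for all }i\in S,
\end{equation}
which implies the lemma.

Every $f\in V_i\otimes U_{S\setminus\{i\}}$ satisfies the conditions of the tokens that do not involve $i$. Let $s\in\mathcal{B}_i$ with $\thr(s)\subseteq S$. The condition of $s$ says that the contraction $f_s\in V_{S\setminus\thr(s)}$, defined by $\langle f_s,u\rangle=\langle f,v(s)\otimes u\rangle$, is zero. If $s'\in\mathcal{B}$ has $\thr(s')\subseteq S\setminus\thr(s)$, then $s'$ does not involve $i$, and so
\[
\langle f_s,v(s')\otimes u'\rangle=\langle f,v(s')\otimes v(s)\otimes u'\rangle=0
\]
for all $u'$. Hence the linear map $f\mapsto f_s$ takes values in $U_{S\setminus\thr(s)}$. By the induction hypothesis its rank is at most $(2/D)^{|s|-1}\dim U_{S\setminus\{i\}}$. The space $U_S$ is the common kernel of these maps on a space of dimension $D\dim U_{S\setminus\{i\}}$. Subtracting their ranks gives (\ref{eq:ratio}).
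\end{proof}

\begin{theorem}[makespan of {\sf Offline-Hold}]
\label{thm:offline}
Algorithm {\sf Offline-Hold} produces a greedy schedule of length at most $N+\max\{16C,6\sqrt{CN}\}$.
\end{theorem}

\begin{proof}
For $B=1$ we have $\Delta\le C$. Apply Lemma \ref{lem:count} with $z=2/D$, so that $\theta\le8C/D\le1/2$. It gives
\[
\sum_{s\in\mathcal{B}_i}(2/D)^{|s|-1}\le2\theta N\le\frac{16CN}{D}\le\frac D2 .
\]
Take the vectors of Lemma \ref{lem:span} for $t=N+D-1$, and let $f$ be given by Lemma \ref{lem:dimension}. The reachable final configurations span $V$, so one of them, say $\sigma$, has $\langle f,v(\sigma)\rangle\ne0$.

No token has stage $0$ at the end of a round. By the choice of $f$, therefore, $\sigma$ contains only free tokens. Their vectors are nonzero, so every position in $\sigma$ exceeds $t+1-D=N$. By Lemma \ref{lem:valid}, a run ending in $\sigma$ commits every transaction. It takes $N+D-1$ steps, and $D-1\le\max\{16C,6\sqrt{CN}\}$.
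\end{proof}

Every schedule has length at least $N$. So the schedule above is within a factor $O(1+C/N)$ of the optimum for the given window, and within $1+o(1)$ when $C=o(N)$.

The theorem also applies to a preemptive job shop with integer processing times. Split the operations into unit transactions, each writing its machine. This yields a schedule whose length is at most $17$ times the larger of the maximum machine load and the maximum job length.

\section{Online Algorithm}
\label{section:online}

An online manager cannot search for a good run. It draws the delays at random and decides between release and repeat by the following rule.

The rule refers to a family $\A$ of configurations, which evolves with the procedure and does not depend on the delays actually drawn. Initially $\A$ consists of all configurations $\{(i,1-r_i):i\in S\}$, where $S$ is any set of threads and $0\le r_i<D$. Each turn and each advance is applied to all members of $\A$ simultaneously, with the choice made as follows.

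\begin{quote}
{\bf Release rule.} At the turn of $H$, the configuration $\{(H,B+1)\}\cup\tau$ releases if $H\cup\tau$ belongs to $\A$ just before the turn. Otherwise it repeats.
\end{quote}

The actual configuration $\sigma$ follows the same rule, so it always belongs to $\A$. Intuitively, a batch is released only into a state that another run is vacating at that moment, so two runs never merge.

Algorithm {\sf Online-Hold} (Algorithm \ref{alg:online}) applies this in consecutive frames. Near the end of a thread, missing transactions are replaced by dummy transactions without conflicts.

\begin{algorithm}[t]
{\small
\KwIn{An $M\times N$ window revealed online, the degree bound $C$, and an integer $B$ with $1\le B\le C$\;}
\KwOut{A greedy schedule of the window\;}
\BlankLine
$D\gets\lceil700C/B\rceil$\;
\ForEach{frame, until all transactions have committed}{
Consider the $M\times D$ window formed by the next $D$ uncommitted transactions of each thread\;
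Draw $R_1,\dots,R_M$ independently and uniformly from $\{0,\dots,D-1\}$\;
Run {\sf Hold} on this window with the release rule, for $2D-1$ rounds of $B$ steps\;
}
\caption{{\sf Online-Hold}}
\label{alg:online}
}
\end{algorithm}

\subsection{Analysis of Online Algorithm}

The first three lemmas concern a single frame, with transactions numbered from the start of the frame. We first check that the rule uses no information about the future.

\begin{lemma}
\label{lem:online}
An online manager can follow the release rule.
\end{lemma}

\begin{proof}
For a configuration $\rho$, let $K(\rho)$ be the set of transactions $T_{ij}$ such that thread $i$ occurs in $\rho$ with position at least $j$. We claim that, at any point of the procedure, the conflicts within $K(\rho)$ determine whether $\rho\in\A$. To compare different windows, give a turn to every possible description of a batch, and let the turn do nothing if the description is not a batch of the window.

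The claim holds initially. The turn of $H$ can affect the membership of $\rho$ only if $\rho$ is one of
\[
H\cup\tau,\qquad\{(H,B+1)\}\cup\tau,\qquad\{(H,0)\}\cup\tau .
\]
These three configurations have the same leaves, and the conflicts among those leaves decide whether $H$ is a batch. Their membership after the turn is determined by their membership before it. After an advance, the membership of $\rho$ is that of its unique predecessor, whose positions are no larger. The claim follows by induction.

By Lemma \ref{lem:valid}, all transactions in $K(\sigma)$ have been issued. The manager can thus identify the batches whose turns affect $\sigma$. The rule asks only about configurations with the same leaves as $\sigma$, so the manager can evaluate it. Phase 2 uses only conflicts among pending transactions.
\end{proof}

\begin{lemma}
\label{lem:complex}
At every point of the procedure:
\begin{itemize}
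\item[(a)] for each set $S$ of threads, exactly $D^{|S|}$ members of $\A$ have thread set $S$, and $\sigma$ is uniformly distributed on the $D^M$ members that cover all threads;
\item[(b)] every subset of a member of $\A$ is a member of $\A$.
\end{itemize}
\end{lemma}

\begin{proof}
Both properties hold initially. An advance renames tokens injectively, so it preserves them. Consider the turn of $H$, and let $\A'$ be the family after it. For a configuration $\tau$ on threads outside $\thr(H)$, the rule gives
\begin{align}
H\cup\tau\in\A' &\iff H\cup\tau\in\A\ \mbox{ and }\ \{(H,B+1)\}\cup\tau\in\A, \label{eq:and}\\
\{(H,0)\}\cup\tau\in\A' &\iff H\cup\tau\in\A\ \mbox{ or }\ \{(H,B+1)\}\cup\tau\in\A. \label{eq:or}
\end{align}
No member of $\A$ contains $(H,0)$, and no member of $\A'$ contains $(H,B+1)$. Call a configuration {\em neutral} if it contains neither of these two tokens and does not contain all of $H$. Neutral configurations are unchanged by the turn.

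For each $\tau$, (\ref{eq:and}) and (\ref{eq:or}) show that the turn produces as many non-neutral members as it consumes. So it maps $\A$ bijectively onto $\A'$. It also preserves thread sets, which proves (a).

For (b), let $\rho'\subseteq\rho\in\A'$. If $\rho$ is neutral, then $\rho\in\A$, so $\rho'$ is a neutral member of $\A$ and lies in $\A'$. Suppose that $\rho=H\cup\tau$. If $H\subseteq\rho'$, then $\rho'\in\A'$ by (\ref{eq:and}) and property (b) for $\A$. Otherwise $\rho'$ is a neutral subset of $H\cup\tau\in\A$. Finally, suppose that $\rho=\{(H,0)\}\cup\tau$. If $(H,0)\in\rho'$, then $\rho'\in\A'$ by (\ref{eq:or}) and property (b) for $\A$. Otherwise $\rho'\subseteq\tau$, so by (\ref{eq:or}) it is a neutral subset of a member of $\A$.
\end{proof}

A thread {\em fails} in a frame if some of its $D$ transactions are still uncommitted when the frame ends.

\begin{lemma}
\label{lem:frame}
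Conditioned on all earlier frames, a given thread fails with probability at most $16^{-B}$.
\end{lemma}

\begin{proof}
Consider the end of the frame. If $\sigma$ contains a free token $(i,p)$, then $\{(i,p)\}\in\A$ by Lemma \ref{lem:complex}(b). A configuration with one thread is never changed by a turn. Hence $p=1-r+(2D-1)>D$ for some $r<D$, and by Lemma \ref{lem:valid} thread $i$ does not fail. So thread $i$ fails only if $\sigma$ contains a token of $\mathcal{B}_i$.

Fix a token $s$. By Lemma \ref{lem:complex}(b), deleting $s$ maps the members of $\A$ that contain $s$ and cover all threads injectively to members that cover exactly the other $M-|s|$ threads. By Lemma \ref{lem:complex}(a),
\[
{\bf Pr}(s\in\sigma)\le D^{M-|s|}/D^M=D^{-|s|}.
\]

A transaction lies in at most $\binom CB+C\binom{C-1}{B-1}=(B+1)\binom CB$ crowds. For $z=1/D$, the quantity $\theta$ of Lemma \ref{lem:count} therefore satisfies
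\[
2\theta\le2(B+1)^2\left(\frac{2eC}{BD}\right)^B\le\left(\frac{16eC}{BD}\right)^B\le16^{-B},
\]
because $BD\ge700C>256eC$. We apply that lemma to a window with $D$ transactions per thread. The failure probability is at most $\sum_{s\in\mathcal{B}_i}D^{-|s|}\le2\theta zD=2\theta$.
\end{proof}

\begin{lemma}
\label{lem:tail}
If $r\ge2\lceil j/D\rceil$, then $T_{ij}$ is uncommitted after $r$ frames with probability at most $2^{-Br}$.
\end{lemma}

\begin{proof}
If $T_{ij}$ is uncommitted, then thread $i$ failed in at least $r/2$ frames. By Lemma \ref{lem:frame} and a union bound over the set of these frames, this has probability at most $2^r\cdot16^{-Br/2}\le2^{-Br}$.
\end{proof}

\begin{theorem}[makespan of {\sf Online-Hold}]
\label{thm:online}
Let $\lambda\ge1$ and $B=\min\{C,\lceil\sqrt{C\lambda/N}\,\rceil\}$. Under {\sf Online-Hold}, each given thread finishes within $O(C+N+\sqrt{CN\lambda})$ steps with probability at least $1-2^{-\lambda}$. For $M\ge2$ and $\lambda=2\log M$, the makespan is
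\[
O\left(\min\left\{CN,\ C+N+\sqrt{CN\log M}\right\}\right),
\]
both in expectation and with probability at least $1-1/M$.
\end{theorem}

\begin{proof}
The schedule is greedy, so its length is at most $2CN$. This settles the case $\lambda>CN$. Otherwise $B=\lceil\sqrt{C\lambda/N}\,\rceil$. Put $r=2\lceil N/D\rceil+\lceil\lambda/B\rceil$. By Lemma \ref{lem:tail}, a given thread is unfinished after $r$ frames with probability at most $2^{-\lambda}$. A frame has fewer than $2BD$ steps, and $BD\le701C$. So $r$ frames take at most
\[
4BN+6BD+2D\lambda=O(BN+C+C\lambda/B)=O(C+N+\sqrt{CN\lambda})
\]
steps.

For $\lambda=2\log M$, some thread is unfinished after $r+k$ frames with probability at most $2^{-k}/M$. Each further frame costs $O(C)$ steps, so the bound also holds in expectation.
\end{proof}

Taking $B=1$ in Lemma \ref{lem:tail} gives a guarantee that involves neither $M$ nor $N$.

\begin{corollary}[commit times of {\sf Online-Hold}]
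\label{cor:response}
With $B=1$, transaction $T_{ij}$ commits by time $O(j+C\lambda)$ with probability at least $1-2^{-\lambda}$, for every $\lambda\ge1$. Its expected commit time is $O(C+j)$.
\end{corollary}

\section{Adaptive Algorithm}
\label{section:adaptive}

The value of $C$ serves only to set $B$ and $D$. Lemmas \ref{lem:valid} and \ref{lem:online} do not use it, so a wrong guess still gives a valid online schedule. Given $\lambda\ge1$, Algorithm {\sf Adaptive-Hold} tries the guesses $c=c_0,2c_0,4c_0,\dots$, where $c_0=\lceil N/\lambda\rceil$. For each guess it runs {\sf Online-Hold} on the remaining transactions, with $c$ in place of $C$, for the number of steps in the first assertion of Theorem \ref{thm:online}.

\begin{theorem}[makespan of {\sf Adaptive-Hold}]
\label{thm:adaptive}
Without knowing $C$, {\sf Adaptive-Hold} finishes each given thread within $O(C+N+\sqrt{CN\lambda})$ steps with probability at least $1-2^{-\lambda}$. For $M\ge2$ and $\lambda=2\log M$, it meets the makespan bound of Theorem \ref{thm:online} with probability at least $1-1/M$.
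\end{theorem}

\begin{proof}
Every guess has $N\le\sqrt{cN\lambda}$, so it takes $O(c+\sqrt{cN\lambda})$ steps. This bound grows geometrically. The first guess with $c\ge C$ satisfies $c\le2C+N/\lambda$. The time until it ends is therefore $O(C+N+\sqrt{CN\lambda})$, and Theorem \ref{thm:online} applies to it. The second assertion follows from a union bound and the greedy bound $2CN$.
\end{proof}

\section{Lower Bounds}
\label{section:lower}

Assume $2\le C\le(M-1)N$. Let $C+1$ transactions write one object, and give the others no conflicts. This window needs $\max\{C+1,N\}$ steps, so $\Omega(C+N)$ is a lower bound for every manager. We now show that both square-root terms are necessary.

\begin{theorem}[offline lower bound]
\label{thm:offline-lower}
For $2\le C\le(M-1)N$, some $M\times N$ window of degree at most $C$ has optimal makespan $N+\Omega(C+\sqrt{CN})$.
\end{theorem}

\begin{proof}
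For $C\ge2N$ the window above suffices. Otherwise let $c=\min\{C,N\}$, so that $c\ge2$ and $c\ge C/2$. It is enough to force $N+\Omega(\sqrt{cN})$ steps. Put $d=\lceil\sqrt{cN}\,\rceil$ and $P=2d+1$, so that $c\le P\le5\sqrt{cN}$. Only threads 1 and 2 have conflicts. Transaction $T_{1x}$ conflicts with $T_{2y}$ if
\[
|x-y|\le d\quad\mbox{and}\quad (x+y-2)\bmod P<c .
\]
For fixed $x$ or fixed $y$, each residue occurs at most once, so the degree is at most $c$.

Consider a schedule of length $N+E$; we may assume $E\le d$. At time $t$ an unfinished thread has committed between $t-E$ and $t$ transactions. So the pending transactions $T_{1x}$ and $T_{2y}$ always satisfy $|x-y|\le d$. Let $u$ be the number of transactions that the two threads have committed, which is $x+y-2$ while both are unfinished. It grows from $0$ to $2N$, by at most $2$ per step, and by at most $1$ whenever $u\bmod P<c$.

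At least $N/P$ of the intervals $[kP,kP+c)$ lie within $[0,2N)$. In each of them $u$ can skip only the first value. Hence at least $(c-1)N/P$ steps increase $u$ by at most $1$. There are at most $2E$ such steps, so $E\ge cN/(4P)\ge\sqrt{cN}/20$.
\end{proof}

For the online bound we use many small groups of threads. In each group a random workload tries to guess the order in which the manager will advance the threads.

\begin{lemma}
\label{lem:groups}
Let $n,\ell,b$ be positive integers with $b$ even, $2n\ell\le C$, $b\ell\le N$ and $n4^{nb}\le M$. For every online manager there is an $M\times N$ window of degree at most $C$, with one object per transaction, on which the expected makespan is at least $n\ell b/4$.
\end{lemma}

\begin{proof}
A {\em group} has $n$ threads, each starting with $b$ {\em blocks} of $\ell$ transactions. Order its $nb$ blocks in any way consistent with the threads, and give the $r$-th block the {\em label} $\lceil r/(2n)\rceil$. Let $\F$ be the set of labelings obtained in this way. Along each thread the labels are nondecreasing and lie in $\{1,\dots,b/2\}$, so $|\F|\le4^{nb}$.

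Form $|\F|$ groups and label each one independently and uniformly from $\F$. Each group has its own object for each label, written by all transactions in the blocks with that label. Every other transaction of the window writes a private object. A label has $2n$ blocks, so the degree is less than $2n\ell\le C$.

Fix a deterministic manager, which we may assume always finishes. A label is revealed when the first transaction of its block is issued; we treat simultaneous issues one at a time. A group is {\em on track} if, for every $r$ so far, its $r$-th issued block has label $\lceil r/(2n)\rceil$. For a group $g$ that is on track let $w_g=1/K$, where $K$ is the number of labelings in $\F$ that agree with its revealed labels. For any other group let $w_g=0$.

Given the history, the labeling of each group is uniform among those that agree with its revealed labels. Suppose that the next block issued belongs to a group $g$ that is on track. Let $K'$ of its $K$ labelings keep it on track. We have $K'\ge1$, because the order of issue extends to an order of all blocks of the group. So $w_g$ becomes $1/K'$ with probability $K'/K$, and $0$ otherwise. Its expectation is unchanged, and no other group is affected. Thus $\prod_g(1-w_g)$ is a martingale. At the end every $w_g$ is $0$ or $1$. Hence the probability that no group stays on track to the end is
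\[
(1-1/|\F|)^{|\F|}\le1/2 .
\]

Take a group that stays on track. Let $t_k$ be the time at which its last block with label $k$ is issued, and let $t_0=0$. All $2n$ blocks with label $k$ are issued in $[t_{k-1},t_k]$. At time $t_k$ each thread has at most one issued block that is unfinished, so at least $n$ of these blocks have finished. Their $n\ell$ transactions write the same object and commit in different steps. Therefore $t_k-t_{k-1}\ge n\ell$, and the makespan is at least $n\ell b/2$.

The expected makespan on the random window is thus at least $n\ell b/4$. For a randomized manager, average over its random choices and then fix the worst window.
\end{proof}

\begin{theorem}[online lower bound]
\label{thm:online-lower}
Let $2\le C\le(M-1)N$. For every randomized online manager there is an $M\times N$ window of degree at most $C$, with one object per transaction, on which the expected makespan is
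\[
\Omega\left(\min\left\{CN,\ C+N+\sqrt{CN\log M}\right\}\right).
\]
\end{theorem}

\begin{proof}
We already have the bound $\Omega(C+N)$, which also covers $M<8$. For $M\ge8$ let $L=\lfloor(\log M)/3\rfloor$ and $\ell=\lceil\sqrt{CN/L}\,\rceil$. Then
\[
CN/\ell\ \ge\ \tfrac12\min\{CN,\sqrt{CNL}\},
\]
so it remains to prove a bound of $\Omega(CN/\ell)$.

If $\min\{C,N\}<2\ell$, then $CN/\ell<2\max\{C,N\}$ and we are done. Otherwise let $n=\lfloor C/(2\ell)\rfloor$ and $b=2\lfloor N/(2\ell)\rfloor$. We have $nb\le CN/\ell^2\le L$, so $n4^{nb}\le8^L\le M$. Since $n\ge C/(4\ell)$ and $b\ge N/(2\ell)$, Lemma \ref{lem:groups} gives expected makespan at least $CN/(32\ell)$.
\end{proof}

\section{Conclusions}
\label{section:conclusion}

For unit-time transactions and $2\le C\le(M-1)N$, the worst-case makespan of a window is $N+\Theta(C+\sqrt{CN})$ offline. Online, it is $\Theta(\min\{CN,C+N+\sqrt{CN\log M}\})$ in expectation. The dependence on the number of threads thus comes entirely from not knowing future transactions, and it disappears if one asks only for the expected completion time of each thread.

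Three problems remain open. The first is efficiency: the dimension argument works in a space of dimension $D^M$, and the release rule refers to exponentially many runs. The second is whether the online bound can be met by a distributed manager that sees only conflicts between concurrent transactions. The third is to find tight bounds for transactions of unequal durations that must restart after an abort.

\end{document}
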